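# The Most Separated Sparse Subset of Uniform Random Points in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N$ independent uniform points in $[0,1]^d$ and select $M$ of them so that their smallest mutual distance $R$ is as large as possible. We study $\rho_{\max}=Mv_dR^d$, where $v_d$ is the volume of the unit ball, when $d\to\infty$, $M\ge d^{3d}$ and $\ell=\log(N/M)\to\infty$. For $\ell\le0.076\,d$ we prove that $\rho_{\max}=2\ell+O(\log\ell)$ with high probability, and we compute its two large deviation tails, which have different speeds. For fixed $x\in(0,1)$, the event $\rho_{\max}\le2x\ell$ has probability $x^{N+o(N)}$. If $\rho-2\ell\to\infty$ and $\rho\le0.153\,d$, the event $\rho_{\max}>\rho$ has probability $\exp[-M(\rho/2-\ell-1+o(1))]$. The lower bound $\rho_{\max}\ge(2-o(1))\ell$ is twice the guarantee of the nibble method, and it holds for $\ell$ up to $(\frac14-\delta)d\log d$, for any fixed $\delta>0$. We also prove the second-virial formula for the entropy of hard spheres at packing fractions between $2^{-d}$ and $0.153\,d\,2^{-d}$. As a lower bound, it holds up to $(\frac12-\delta)d\log d\,2^{-d}$.

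## 1 Introduction

Composing a panel, placing facilities and thinning a code all require choosing $M$ out of $N$ items that differ from one another as much as possible. In Operations Research such tasks are called maximum diversity or dispersion problems [3]. They are NP-hard in general, and heuristics for them are commonly tested on random instances. One would therefore like to know the distribution of the true optimum on those instances.

Cunden, Cuppone, Gramegna and Vivo [1] used mean-field and replica methods to compute this distribution, including its tails, when dispersion is the sum of squared distances. Their optimal subset lies outside a ball and ignores the bulk of the population. As a remedy, and as a challenge for future work, they proposed maximising the *minimum* distance. They later solved that problem on the line [2]. For $d\ge2$ it amounts to finding the largest independent set of a random geometric graph. Mitsche and Penrose [4] proved a law of large numbers by subadditivity, which does not give the value of the limit.

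In high dimension there is a natural guess for this value. Let $R$ be the optimal distance, and put $\rho_{\max}=Mv_dR^d$ and $\ell=\log(N/M)$. If the distances were independent, Frieze's theorem on random graphs [5] would give $\rho_{\max}\sim2\ell$. On the sphere, Bangachev and Bresler [6] compare geometric graphs with graphs having independent edges, when $d$ is much larger than both $\log N$ and the mean degree.

Large populations lie in the opposite regime, $d\ll\log N$. There, the nibble method of Campos, Jenssen, Michelen and Sahasrabudhe [7] guarantees $\rho_{\max}\ge(1-o(1))\ell$, which is half the guess. Applied with $N/M\approx d^{d/2}$, it gives their sphere packings of density $(\frac12-o(1))d\log d\,2^{-d}$.

The tails raise a further difficulty. Even the probability that one given subset is well separated is the partition function of the hard sphere gas. Its entropy in the high-dimensional liquid phase is predicted to be $-\rho/2$ per particle relative to the ideal gas, where $2^{-d}\rho$ is the packing fraction [8, 9]. Jenssen, Joos and Perkins [10] proved a lower bound of order $-d$ at $\rho\sim\log(2/\sqrt3)\,d$.

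In this paper we consider uniform points in a cube, with $d\to\infty$, $M\ge d^{3d}$ and $N/M\to\infty$. For $N/M$ up to $e^{0.076d}$ we confirm the value $2\ell$ and find explicit formulae for both tails, the right one up to $\rho=0.153\,d$. The lower bound on $\rho_{\max}$ holds much further, almost up to $N/M=d^{d/4}$. Thus the packing density of [7] is already present in a random sample of roughly the square root of the intensity used there. In this larger range we also show that dispersion $(2-o(1))\ell$ is compatible with giving almost every individual the same chance of selection. Unbiasedness and coverage, which are contrasted in [1], can then be had together.

### 1.1 Outline of the paper

Section 2 defines the problem and states the results. Section 3 bounds the hard sphere partition function from above. Section 4 builds a random packing by a weighted parking process. Section 5 obtains the factor two by reading this packing both forwards and backwards, and derives the right tail and the typical value. Section 6 treats the left tail, and Section 7 lists open questions. The standard inequalities we use are stated in Appendix A.

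## 2 Problem setting

### 2.1 Max–min dispersion

Let $X_1,\dots,X_N$ be independent and uniform in $[0,1]^d$. Define
$$R_{\max}^M=\max_{|I|=M}\ \min_{i\ne j\in I}|X_i-X_j|,\qquad \rho_{\max}=Mv_d\,(R_{\max}^M)^d. \tag{1}$$
Balls of diameter $R^M_{\max}$ around the selected points do not overlap, and their total volume is $2^{-d}\rho_{\max}$.

A set is *$r$-separated* if all its mutual distances exceed $r$. Unless stated otherwise, the numbers $r$, $p$ and $\rho$ are related by
$$p=v_dr^d,\qquad\rho=Mp. \tag{2}$$
Thus $\rho_{\max}>\rho$ exactly when the sample has an $r$-separated subset of size $M$.

### 2.2 Statistics of the maximal dispersion

Fix a small $\delta>0$, and put $\kappa=\frac12\log(e/2)=0.1534\ldots$ All limits are taken as $d\to\infty$, and all estimates are for large $d$. In Theorems 1–3, $M$ and $N$ are arbitrary functions of $d$ such that
$$M\ge d^{3d},\qquad\ell=\log(N/M)\to\infty. \tag{3}$$
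There is no upper bound on $M$, so the limit of large populations may be taken first.

**Theorem 1 (typical value).** *Assume (3).*

*(a) If $\ell\le(\frac14-\delta)d\log d$, then $\Pr(\rho_{\max}>2\ell-16\log\ell)\to1$.*

*(b) If $\ell\le(\frac\kappa2-\delta)d$, then $\Pr(\rho_{\max}\le2\ell+3)\to1$.*

**Theorem 2 (large deviations).** *Assume (3).*

*(a) Fix $x\in(0,1)$. If $\ell\le(\frac\kappa2-\delta)d$, then*
$$\Pr(\rho_{\max}\le2x\ell)=\exp\big[-N\big(\log(1/x)+o(1)\big)\big]. \tag{4}$$
*The upper bound in (4) holds whenever $\ell\le(\frac14-\delta)d\log d$.*

*(b) Let $\rho-2\ell\to\infty$. If $\rho\le(\kappa-\delta)d$, then*
$$\Pr(\rho_{\max}>\rho)=\exp\big[-M\big(\rho/2-\ell-1+o(1)\big)\big]. \tag{5}$$
*The lower bound in (5) holds whenever $\rho\le(\frac12-\delta)d\log d$.*

For example, if $\ell=o(d)$, every fixed deviation of $\rho_{\max}/2\ell$ is covered. The left tail has speed $N$ and rate $\log(1/x)$. The right tail has the much smaller speed $M\ell$ and rate $x-1$. The function $\log(1/x)$ is also the limit, as $M/N\to0$, of the rate function found on the line in [2, Eq. (4.24)].

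**Theorem 3 (unbiased selection).** *Assume (3) and $\ell\le(\frac14-\delta)d\log d$, and let $Mv_dr^d=2\ell-16\log\ell$. With probability tending to one, there is a probability distribution on the $r$-separated subsets of the sample under which all but $o(N)$ of the points are selected with probability exactly $M/N$.*

**Theorem 4 (hard spheres).** *Let $M\ge d^{3d}$ and $1\le\rho\le(\frac12-\delta)d\log d$. The probability that $M$ independent uniform points of $[0,1]^d$ are $r$-separated is at least $\exp[-M(\rho/2+o(1))]$. Equality holds if $\rho\le(\kappa-\delta)d$.*

The shorter range of Theorem 1(b) reflects a real obstacle. Suppose that packings of density $2^{-d}e^{cd}$ exist for some $c>0$. If $\ell=Cd$ with $C$ large, most centres of such a packing have a sample point within a small fraction of the radius, and $\rho_{\max}$ is exponentially large. Extending Theorem 1(b) to every $C$ would therefore show that the optimal packing density is $2^{-d+o(d)}$.

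### 2.3 Cells and cores

We shall work on a torus of moderate size and return to the cube by tiling. Let $m\ge d^{3d}$ be real, with $mv_dr^d\le d\log d$. Let $K$ be the largest integer with $m/K^d\ge d^{3d}$, and cut the cube into $J=K^d$ *cells* of side $1/K$. The *core* of a cell is the half-open cube of side $1/K-r$ with the same lowest corner.

Since $v_d\ge(2/\sqrt d)^d$,
$$d^{3d}\le\lceil m/J\rceil\le d^{4d},\qquad r\le Kr\le d^{-5/2}. \tag{6}$$
A core therefore fills all but a fraction $d^{-3/2}$ of its cell. Points in different cores are more than $r$ apart.

Identifying opposite faces of a cube can only decrease distances. A set that is separated on the resulting torus is thus separated in the cube. We write $\mathbb T=(\mathbb R/\mathbb Z)^d$.

## 3 Upper bounds – Virial approach

Let $Q_m(p)$ be the probability that $m$ independent uniform points of $\mathbb T$ are $r$-separated, where $p=v_dr^d$ and $r<1/2$. We differentiate in $p$ and bound the contact term by Fourier analysis, as is done for sets avoiding a distance [12].

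Put $\nu=d/2-1$ and $\lambda=\Gamma(\nu+1)(2/\nu)^\nu$. By Stirling's formula, $\lambda=e^{-(\kappa+o(1))d}$.

**Lemma 5.** $\;Q_M(p)\le\exp\big[-\binom M2p\,(1-\lambda e^{Mp})\big]$.

*Proof.* Let $T$ be the operator on $L^2(\mathbb T)$ that averages over spheres of a given radius. Its Fourier multipliers are values of $\Gamma(\nu+1)(2/t)^\nu J_\nu(t)$, and the multiplier of the constants is $1$. The Bessel function $J_\nu$ is positive on $(0,\nu]$ and bounded by $1$ in modulus. Hence every multiplier is at least $-\lambda$, and for measurable $U\subset\mathbb T$,
$$\langle\mathbf 1_U,T\mathbf 1_U\rangle\ge|U|^2-\lambda|U|. \tag{7}$$

Take $2\le m\le M$ and $s\le p$, and use the radius of a ball of volume $s$. Let $E$ be the event that $m-2$ uniform points are separated, and let $U$ be the complement of their balls. Then
$$Q_{m-1}(s)=\mathbb E[\mathbf 1_E|U|],\qquad Q_m(s)\le\mathbb E[\mathbf 1_E|U|^2].$$

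The variable $v_d|X_1-X_2|^d$ has density $1$ on $[0,p]$. Decomposing according to the closest pair and using (7), we get
$$-Q_m'(s)=\binom m2\mathbb E\big[\mathbf 1_E\langle\mathbf 1_U,T\mathbf 1_U\rangle\big]\ge\binom m2\big(Q_m(s)-\lambda Q_{m-1}(s)\big).$$

So $q_m(s)=e^{\binom m2s}Q_m(s)$ satisfies $q_m'\le b\,q_{m-1}$, with $b=\binom M2\lambda e^{Mp}$. Since $q_1\equiv1$ and $q_m(0)=1$, induction gives $q_m(s)\le e^{bs}$. ∎

Now let $M\ge d^{3d}$ and $\rho\le(\kappa-\delta)d$. Place the unit cube in a torus of side $1+r$, where separated subsets of the cube almost surely remain separated. The probability that $M$ uniform points of the cube are separated is then at most
$$(1+r)^{dM}\,Q_M\big(p(1+r)^{-d}\big)\le\exp[-M(\rho/2-o(1))].$$
Here we used $dr\le d^{-3/2}$ and $\rho\lambda e^\rho\to0$. This is the upper bound in Theorem 4.

A union bound over the $\binom NM\le e^{M(\ell+1)}$ subsets gives
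$$\Pr(\rho_{\max}>\rho)\le\exp[-M(\rho/2-\ell-1-o(1))].$$
This proves the upper bound in (5). Taking $\rho=2\ell+3$ proves Theorem 1(b).

## 4 Regular packings – Parking approach

In this section we work on $\mathbb T$, with
$$d^{3d}\le M\le d^{4d},\qquad1\le\rho\le(\tfrac12-\delta)d\log d. \tag{8}$$
Then $d^{-4}\le r\le d^{-5/2}$. Let $B(x)$ be the closed ball of radius $r$ about $x$, and put $\gamma=d^{-15}$.

Call a sequence $(x_1,\dots,x_M)$ *regular* if it is $r$-separated and
$$\Big|\mathbb T\setminus\bigcup_{i\le j}B(x_i)\Big|\le e^{-jp+\gamma}\qquad(0\le j<M). \tag{9}$$
In words, each initial segment covers space as efficiently as independent points would.

**Proposition 6.** *Under (8), there is a symmetric probability density $g$ on $\mathbb T^M$, vanishing outside the $r$-separated sequences, such that*
$$g\le\exp\Big[\binom M2p+\gamma M\Big],\qquad\int_{\rm regular}g\ge1-e^{-d}.$$

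We add points one at a time and reweight the free space so that the weights are martingales. This device comes from Johansson's colouring method (see [13]). The control of intersections of balls by a one-sided martingale inequality follows [7].

### 4.1 The weighted process

Put $\varepsilon=d^{-20}$, $\eta=d^{-50}$ and $r_0=d^{-(1-\delta)/2}r$. We need two geometric facts:
$$|B(x)\cap B(y)|\le\eta p\quad\text{if }|x-y|\ge r_0,\qquad\qquad v_d(2r_0)^d\le\eta^2p\,e^{-\rho}. \tag{10}$$
For the first, the intersection lies in a ball of radius $(r^2-r_0^2/4)^{1/2}$, whose volume is at most $p\,e^{-d^\delta/8}$. For the second, (8) gives $v_d(2r_0)^d\le p\,e^{-\rho}2^dd^{-\delta d/2}$.

Start from $w_0\equiv1$, and write $w_j(S)=\int_Sw_j$. Given the past, draw $x_{j+1}$ with density $w_j/w_j(\mathbb T)$ and set
$$w_{j+1}(y)=w_j(y)\,\frac{\mathbf 1\{x_{j+1}\notin B(y)\}}{1-\pi_j(y)},\qquad\pi_j(y)=\frac{w_j(B(y))}{w_j(\mathbb T)}.$$
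The points produced are $r$-separated. Since $\pi_j(y)$ is the conditional probability that $x_{j+1}\in B(y)$, each $w_j(S)$ is a martingale.

We stop at the first time $\tau$ at which one of the following conditions fails, and put $\tau=M$ if none fails before time $M$.

- **(C1)** $w_j(B(x))\le(1+\varepsilon)p$ for all $x$.
- **(C2)** $w_j(B(x))\ge(1-\varepsilon)p$ for all $x$ farther than $2r_0$ from $x_1,\dots,x_j$.
- **(C3)** $w_j(B(x)\cap B(y))\le2\eta p$ whenever $|x-y|\ge r_0$.

Let $j<\tau$. We have $\int w_j(B(x))\,dx=p\,w_j(\mathbb T)$, and the points excluded in (C2) have volume at most $\eta^2$. Hence $1-2\varepsilon\le w_j(\mathbb T)\le1+\varepsilon$. It follows that
$$\pi_j\le(1+4\varepsilon)p\ \text{ everywhere},\qquad\pi_j\ge(1-2\varepsilon)p\ \text{ at the points in (C2)}. \tag{11}$$
Consequently,
$$w_j\le e^{(1+5\varepsilon)jp}\le2e^\rho\qquad(j\le\tau). \tag{12}$$

### 4.2 The process does not stop early

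We claim that $\Pr(\tau<M)\le e^{-d^7}$. Consider two kinds of set $S$, each with a scale $s$:

- a ball $B(x)$, with $s=p$;
- an intersection $B(x)\cap B(y)$ where $|x-y|\ge r_0$, with $s=\eta p$.

For $j<\tau$ we have $w_j(S)\le2s$. The increment $\xi_j=w_{j+1}(S)-w_j(S)$ equals a predictable quantity minus $\int_{S\cap B(x_{j+1})}w_j/(1-\pi_j)$, and it satisfies
$$-2w_j(S\cap B(x_{j+1}))\le\xi_j\le4ps\le4\eta s. \tag{13}$$
Writing $\mathbb E_j$ for expectation given the past,
$$\mathbb E_j\xi_j^2\le4\,\mathbb E_j\,w_j(S\cap B(x_{j+1}))^2=\frac4{w_j(\mathbb T)}\iint_{S\times S}w_j(z)w_j(z')\,w_j(B(z)\cap B(z'))\,dz\,dz'.$$

Use (C3) where $|z-z'|\ge r_0$, and (C1), (10) and (12) elsewhere. Since $\eta p\le s$, we obtain
$$\mathbb E_j\xi_j^2\le5\big[2\eta p\,(2s)^2+2p\cdot2s\cdot2\eta^2p\big]\le80\,\eta ps^2 .$$
The sum of these conditional variances is at most $80\eta\rho s^2$. Freedman's inequality (A1) gives
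$$\Pr\big(w_\tau(S)>|S|+\varepsilon s/2\big)\le e^{-d^8}. \tag{14}$$

For the lower bound, let $S=B(x)$ and $\xi_j'=\max(\xi_j,-4\eta p)$. Then $\mathbb E_j\xi_j'\ge0$ and $|\xi'_j|\le|\xi_j|$. By (13) and (C3), $\xi'_j=\xi_j$ whenever $|x_{j+1}-x|\ge r_0$. Applying (A1) to $-\xi_j'$ gives
$$\Pr\big(w_\tau(B(x))<(1-\varepsilon/2)p\ \text{ and }\ |x_i-x|\ge r_0\text{ for all }i\le\tau\big)\le e^{-d^8}. \tag{15}$$

Choose a net of mesh $rd^{-d}$ in $\mathbb T$, and another in the set of pairs with $|x-y|\ge r_0$. Both can be taken of size $\exp(O(d^2\log d))$. By (12), moving the centres by $rd^{-d}$ changes $w_\tau(S)$ by $O(e^\rho p\,d^{1-d})=o(\varepsilon\eta p)$.

A union bound in (14) and (15) now shows that (C1)–(C3) all hold at time $\tau$, except with probability $e^{-d^7}$. When they hold, $\tau=M$. This proves the claim.

### 4.3 Regularity in a random order

Fix $A\subset\{1,\dots,M\}$. Let $V_j$ be the volume of the set of points that lie in no $B(x_i)$ with $i\in A$, $i\le j$, and that are farther than $2r_0$ from all of $x_1,\dots,x_j$. Put
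$$c_j=\big(1-(1-2\varepsilon)p\big)^{-|A\cap\{1,\dots,j\}|}\le e^\rho.$$

By (11), the process $c_jV_j$ stopped at $\tau$ is a supermartingale. It starts from $1$, and its increments are at most $pe^\rho$ in modulus. By Azuma's inequality (A2) and (8),
$$\Pr(c_\tau V_\tau>1+\varepsilon)\le\exp\Big(-\frac{\varepsilon^2M}{2\rho^2e^{2\rho}}\Big)\le e^{-d^d}.$$
Outside this event, if $\tau=M$, then (10) gives
$$\Big|\mathbb T\setminus\bigcup_{i\in A}B(x_i)\Big|\le(1+\varepsilon)e^{-(1-2\varepsilon)p|A|}+\eta^2\rho e^{-\rho}\le e^{-p|A|+\gamma}. \tag{16}$$

Condition on $\tau=M$, apply an independent uniform permutation to $(x_1,\dots,x_M)$, and let $g$ be the resulting density. Apply (16) to the $M$ initial segments of the permutation. This shows that the permuted sequence is regular with probability at least $1-2Me^{-d^d}\ge1-e^{-d}$.

Finally, on $\{\tau=M\}$ the density of the original sequence is
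$$\prod_{j<M}\frac{w_j(x_{j+1})}{w_j(\mathbb T)}\le\exp\Big[(1+5\varepsilon)\binom M2p+3\varepsilon M\Big]\le\exp\Big[\binom M2p+\frac{\gamma M}2\Big].$$
Conditioning multiplies this bound by at most $2$, and symmetrising preserves it. This proves Proposition 6. ∎

## 5 Lower bounds – Two-replica approach

### 5.1 Reading a packing in both directions

Assume (8), and let $X_1,\dots,X_N$ be independent and uniform on $\mathbb T$. A *selection* is a sequence $\iota$ of $M$ distinct indices. We write $X_\iota=(X_{\iota_1},\dots,X_{\iota_M})$.

Fix $0\le k<M$. Let $h$ be $g$ restricted to the sequences that are regular and remain regular when their last $M-k$ entries are reversed. Since $g$ is symmetric,
$$\int h\ge1-2e^{-d}. \tag{17}$$

**Lemma 7.** *If two selections $\iota,\iota'$ agree in their first $k$ places and have exactly $j$ other indices in common, then*
$$\mathbb E\,h(X_\iota)h(X_{\iota'})\le\exp\Big[2\gamma M+\frac{pk^2}2+j\,\frac{\rho+pk}2\Big].$$

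*Proof.* Let $A$ be the set of positions $i$ such that $\iota'_i$ occurs in $\iota$. Condition on $X_\iota$, and reveal the entries of $X_{\iota'}$ in order.

At a position $i\notin A$ the entry is a fresh uniform point. For $X_{\iota'}$ to be regular, this point must fall in a set determined by the earlier entries, and that set must have volume at most $e^{-(i-1)p+\gamma}$. Multiplying these probabilities by the bound on $g$ gives
$$\mathbb E[h(X_{\iota'})\mid X_\iota]\le\exp\Big[2\gamma M+p\sum_{i\in A}(i-1)\Big].$$

The same argument applies in the reversed order, where a position $i>k$ becomes $M+k+1-i$. The two sums add up to $k(k-1)+j(M+k-1)$. Take the smaller one, and use $\mathbb Eh(X_\iota)\le1$. ∎

With only one order, a shared point could cost a factor as large as $e^\rho$. Reversal lowers this to about $e^{\rho/2}$, which is the source of the factor two.

### 5.2 The right tail and the hard sphere entropy

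Take $k=0$, and let $Z$ be the average of $h(X_\iota)$ over all selections. Sum over the number $i$ of indices of $\iota'$ that are not in $\iota$. By Lemma 7,
$$\mathbb EZ^2\le\frac{e^{2\gamma M+M\rho/2}}{\binom NM}\sum_{i\ge0}\binom Mi\binom{N-M}ie^{-i\rho/2}.$$
The sum is at most
$$\sum_{i\ge0}\frac{(MNe^{-\rho/2})^i}{(i!)^2}\le\exp\big(2Me^{(2\ell-\rho)/4}\big).$$

If $\ell\to\infty$, then $\binom NM=e^{M(\ell+1+o(1))}$. If also $\rho-2\ell\to\infty$, then (17) and the Cauchy–Schwarz inequality give
$$\Pr(\text{some $M$ points are $r$-separated})\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-M(\rho/2-\ell-1+o(1))}. \tag{18}$$

*Proof of the lower bound in (5).* Use the cells of Section 2.3 with $m=M$. Put $M_0=\lceil M/J\rceil$ and $n=\lfloor N/J\rfloor$. The first $Jn$ points fall evenly into the cells with probability
$$\frac{(Jn)!}{(n!)^JJ^{Jn}}\ge(e\sqrt n)^{-J}=e^{-o(M)}. \tag{19}$$
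Given this event, the cells are independent. By Markov's inequality, each core holds at least $(1-2d^{-3/2})n$ points with probability at least $1/2$.

Regard such a core as a torus, rescale it, and apply (18) with $M_0$ in place of $M$. By (6), the parameters $\rho$ and $\ell$ change by $o(1)$, and (8) holds with $\delta/2$ in place of $\delta$. Multiplying over the $J$ cores gives the claim. ∎

*Proof of the lower bound in Theorem 4.* Under (8), Proposition 6 gives
$$Q_M(p)\ge1/\sup g\ge e^{-M(\rho/2+\gamma)}.$$
For general $M$, it suffices to separate $JM_0\ge M$ points. By (19) with $n=M_0$, and by (6), exactly $M_0$ of them fall in each core with probability $e^{-o(M)}$. Apply the torus bound in each core. ∎

### 5.3 Typical value and unbiased selection

For the left tail we shall need large separated sets inside *every* large part of the sample. Given $n$ points and weights $y\in[0,1]^n$, let $W_r(y)$ be the largest total weight of an $r$-separated subset. For real $m>0$, define the *defect*
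$$\Delta_m=\max_{y\in[0,1]^n}\Big(\frac1n\sum_{i=1}^ny_i-\frac{W_r(y)}m\Big)\in[0,1]. \tag{20}$$

**Proposition 8.** *Let $m\ge d^{3d}$ and $\rho=mv_dr^d$, with $\rho\to\infty$ and $\rho\le(\frac12-\delta)d\log d$. For $n\ge3m\rho^7e^{\rho/2}$ independent uniform points of the cube, $\mathbb E\Delta_m\le4/\rho$.*

We plant a packing in the sample and show that its points are hard to tell from the others. Planting is used in a related way in the proof of the spread lemma in [14].

*Proof. Step 1: the torus.* Assume (8), with $\rho\to\infty$ and $n\ge M\rho^7e^{\rho/2}$. We show that $n$ uniform points of $\mathbb T$ satisfy
$$\mathbb E\Delta_M\le3/\rho. \tag{21}$$

Put $N=n+M$. Under $\Pr$, let $X=(X_1,\dots,X_N)$ be uniform, and let $\iota$ be an independent uniform selection. Let $\Pr^*$ have density $g(X_\iota)$ with respect to $\Pr$. Let $y=y(X)$ attain the maximum in (20) for all $N$ points, and let $\bar y$ be its average. Put $k=\lceil M\rho^{-4}\rceil$.

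Under $\Pr^*$ the points $X_\iota$ are separated, and the law of $(X,\iota)$ is invariant under reordering $\iota$. Therefore
$$\mathbb E^*\Delta_M(X)\le\mathbb E^*\Big[\bar y-\frac1M\sum_{i\le M}y_{\iota_i}\Big]=\mathbb E^*\Big[\bar y-\frac1k\sum_{i\le k}y_{\iota_i}\Big]\le\frac1\rho+{\Pr}^*(F),$$
where $F$ is the event that the last bracket exceeds $1/\rho$. By Hoeffding's inequality (A3), $\Pr(F)\le e^{-2k/\rho^2}$.

Let $\iota'$ agree with $\iota$ in its first $k$ places and be resampled uniformly elsewhere. The event $F$ depends only on $X$ and $\iota_1,\dots,\iota_k$. Condition on these variables, and use (17) and the Cauchy–Schwarz inequality:
$${\Pr}^*(F)\le2e^{-d}+\mathbb E[\mathbf 1_Fh(X_\iota)]\le2e^{-d}+\big(\Pr(F)\;\mathbb E\,h(X_\iota)h(X_{\iota'})\big)^{1/2}.$$

Let $j$ be the number of further indices shared by $\iota$ and $\iota'$. Any $i$ given indices among the last $M-k$ of $\iota$ all occur in $\iota'$ with probability at most $(M/N)^i$. Hence $\mathbb Ez^j\le(1+zM/N)^M$ for $z\ge1$, and Lemma 7 gives
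$$\log\mathbb E\,h(X_\iota)h(X_{\iota'})\le2\gamma M+\frac{pk^2}2+\frac{M^2}Ne^{(\rho+pk)/2}\le\frac{5k}{\rho^3}.$$
In the last step we used $M\le\rho^4k$, $\gamma\le\rho^{-7}$ and $pk\le2\rho^{-3}$. It follows that $\Pr^*(F)\le1/\rho$, and so $\mathbb E^*\Delta_M(X)\le2/\rho$.

Under $\Pr^*$, the $n$ points outside $\iota$ are independent and uniform. Extending weights by zero shows that their defect is at most $\Delta_M(X)+M/N$. This proves (21).

*Step 2: the cube.* Use the cells of Section 2.3, and put $M=\lceil m/J\rceil$. Suppose that cell $b$ holds $n_b$ points, a number with mean $\bar n=n/J$. Let $\Delta^{(b)}$ be their defect $\Delta_M$ in the torus metric of the cell.

After rescaling, the cell has parameter $Mv_d(Kr)^d=\rho(1+O(d^{-3d}))$, which is at least $\rho$. So (21) applies whenever $n_b\ge\bar n/2$. By Chebyshev's inequality, $\mathbb E\Delta^{(b)}\le3/\rho+4/\bar n$.

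Given weights $y$, let $y'$ agree with $y$ in the cores and vanish elsewhere. A union of separated subsets of the cores is separated. Therefore, with empty cells contributing zero to the middle sum,
$$\frac{W_r(y)}m\ge\frac1J\sum_b\Big(\frac1{n_b}\sum_{i\in b}y_i'-\Delta^{(b)}\Big)\ge\frac1n\sum_iy_i'-\frac1J\sum_b\Big(\Delta^{(b)}+\Big|\frac{n_b}{\bar n}-1\Big|\Big).$$
The expected fraction of points outside the cores is at most $d^{-3/2}$. Hence
$$\mathbb E\Delta_m\le3/\rho+4/\bar n+\bar n^{-1/2}+d^{-3/2}\le4/\rho.\qquad∎$$

For the remaining proofs, put
$$\rho_*=2\ell-15\log\ell,\qquad\text{so that}\qquad\rho_*^7e^{\rho_*/2}=o(N/M). \tag{22}$$

*Proof of Theorem 1(a).* Let $Mv_dr^d=\rho_*-\log\ell$, and define $m$ by $mv_dr^d=\rho_*$. By (22), Proposition 8 applies with $n=N$.

If there is no separated subset of size $M$, the choice $y\equiv1$ gives $\Delta_m\ge1-M/m=(\log\ell)/\rho_*$. By Markov's inequality, this has probability at most $4/\log\ell$. ∎

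*Proof of Theorem 3.* Keep the same $r$ and $m$. For a distribution on separated subsets, let $q_i$ be the probability that $X_i$ is selected. By the minimax theorem,
$$\Delta_m=\min\sum_{i=1}^N\Big(\frac1N-\frac{q_i}m\Big)_+,$$
where the minimum is over all such distributions.

Each index with $q_i<M/N$ contributes at least $(\log\ell)/(\rho_*N)$. For a minimiser, the expected number of these indices is thus at most $4N/\log\ell$, so there are $o(N)$ of them with high probability. Deleting selected points at random lowers every other $q_i$ to exactly $M/N$. ∎

## 6 The left tail – Entropy approach

### 6.1 Crowding the population

Assume $\ell\le(\frac\kappa2-\delta)d$, and fix $x'<x$. With probability $(x')^N$, all points fall in a given cube of volume $x'$. Conditioned on this event, $\rho_{\max}$ is distributed as $x'$ times the unconditioned variable.

By Theorem 1(b), it is then at most $2x\ell$ with probability tending to one. Letting $x'\uparrow x$ proves the lower bound in (4).

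### 6.2 No mechanism is cheaper

Now assume only $\ell\le(\frac14-\delta)d\log d$. Let $Mv_dr^d=2x\ell$, and call a set of points *bad* if it has no $r$-separated subset of size $M$. Define $m$ by $mv_dr^d=\rho_*$, so that $M/m\to x$.

Fix $c>0$, and consider $n'\ge cN$ independent uniform points. Let $S$ be any random bad subset of them. Proposition 8 and (22), with $y=\mathbf 1_S$, give
$$\mathbb E|S|\le(x+o(1))\,n'. \tag{23}$$

We deduce the upper bound in (4) by revealing a few points until the others are nearly independent. Kozma and Samotij [15] use this conditioning technique for other lower tails.

Suppose that, along a subsequence, the sample is bad with probability at least $e^{-IN}$, where $I>0$ is fixed. We must show that $I\ge\log(1/x)$. From now on, let $(X_1,\dots,X_N)$ be conditioned to be bad. This law is exchangeable, and its relative entropy with respect to the uniform law is at most $IN$.

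*Step 1: a nearly independent block.* Let $f_j$ be the conditional density of $X_{j+1}$ given $X_1,\dots,X_j$, and put $H_j=\mathbb E\int f_j\log f_j\ge0$. By the chain rule, $\sum_{j<N}H_j\le IN$. By exchangeability and convexity, $H_j$ is nondecreasing.

Fix a small $\zeta>0$ and a large integer $L$. Put $n=\lfloor\zeta N/L\rfloor$ and $I'=I/(1-\zeta)$. Then $H_{Ln}\le I'$, so some $j\in\{0,n,\dots,(L-1)n\}$ satisfies
$$H_j\le I',\qquad H_{j+n}-H_j\le I'/L .$$

Condition on $X_1,\dots,X_j$, and write $f=f_j$. Each of $X_{j+1},\dots,X_{j+n}$ has conditional density $f$. The expected relative entropy of their joint law with respect to $f^{\otimes n}$ is therefore
$$\sum_{i=j}^{j+n-1}H_i-nH_j\le nI'/L .$$

By Marton's inequality (A4) and Jensen's inequality, we can couple this block to points $Y_1,\dots,Y_n$, conditionally independent with density $f$, so that
$$\mathbb E\,\#\{i:Y_i\ne X_{j+i}\}\le n\sqrt{I'/(2L)}. \tag{24}$$

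*Step 2: the density $f$ is concentrated on a small set.* Let $U=\{f\ge\zeta\}$. The points $Y_i$ can be generated as follows. Take independent uniform points $Z_1,\dots,Z_n$, and mark each index independently with probability $\zeta$. If $i$ is marked and $Z_i\in U$, put $Y_i=Z_i$. Otherwise draw $Y_i$ with density proportional to $f-\zeta\mathbf 1_U$. Combine this coupling with the one in (24).

Let $S$ consist of the marked points $Z_i$ such that $Z_i\in U$ and $Y_i=X_{j+i}$. It is contained in the sample $X$, so it is bad. By (24),
$$\mathbb E|S|\ge\zeta n\,\mathbb E|U|-n\sqrt{I'/(2L)}.$$

Given the marks, the marked points are independent and uniform. With probability tending to one there are at least $\zeta n/2$ of them. Hence (23) gives $\mathbb E|S|\le(x+o(1))\zeta n$. If $L$ is large enough in terms of $\zeta$ and $I$, we conclude that
$$\mathbb E|U|\le x+\zeta. \tag{25}$$

*Step 3: the cost of concentration.* Apply (A5) with $\varphi=(\log\zeta)\mathbf 1_{U^c}$. Since $\int_{U^c}f\le\zeta$,
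$$\int f\log f\ge\zeta\log\zeta-\log(|U|+\zeta).$$
Taking expectations, and using Jensen's inequality and (25), we get
$$\frac I{1-\zeta}\ge H_j\ge\zeta\log\zeta-\log(x+2\zeta).$$
Letting $\zeta\to0$ gives $I\ge\log(1/x)$. This completes the proof of Theorem 2. ∎

## 7 Conclusion and Outlook

For uniform traits in the regime (3), with $\ell\le(\frac\kappa2-\delta)d$, we have found the typical max–min dispersion and its left tail, and its right tail up to $\rho=(\kappa-\delta)d$. The two tails have different origins. The right tail is what one would compute by treating all distances as independent. The left tail is geometric: on the exponential scale, it equals the probability that the whole population crowds into a fraction $x$ of the trait space.

Several questions remain.

- Theorem 1 leaves a window of width $O(\log\ell)$. Formula (5) suggests the value $2\ell+2+o(1)$.
- The parking process is controlled only below $\rho=\frac12d\log d$, which limits Theorem 1(a) to $\ell$ below $\frac14d\log d$. Doubling this range would reach the density $d\log d\,2^{-d}$ that Parisi and Zamponi [9] predict for the densest amorphous packings. We do not reach it, and Klartag's lattice packings [11] are denser still.
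- The argument of Section 5 gives no algorithm. It would be interesting to know whether a method running in time polynomial in both $N$ and $d$ can exceed $(1+o(1))\ell$.

## Appendix A. Generalities on concentration and entropy

In (A1) and (A2), $\xi_0,\dots,\xi_{M-1}$ are the increments of a supermartingale, and $t>0$.

**(A1) Freedman [16].** If $\xi_j\le b$ and $\sum_j\mathbb E_j\xi_j^2\le V$ almost surely, then $\Pr(\sum_j\xi_j\ge t)\le\exp[-t^2/(2V+2bt)]$.

**(A2) Azuma–Hoeffding [17].** If $|\xi_j|\le b$, then $\Pr(\sum_j\xi_j\ge t)\le\exp[-t^2/(2Mb^2)]$.

**(A3) Hoeffding [17].** Draw $k$ numbers uniformly without replacement from a finite list in $[0,1]$. Their average falls below the average of the list by $t$ or more with probability at most $e^{-2kt^2}$.

**(A4) Marton [18].** If a law on $n$-tuples has relative entropy $H$ with respect to a product law, the two can be coupled so that the expected number of differing coordinates is at most $\sqrt{nH/2}$.

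**(A5) Gibbs variational inequality.** For a probability density $f$ on the unit cube and a bounded function $\varphi$, $\int f\log f\ge\int f\varphi-\log\int e^\varphi$.
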